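\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Geometric ergodicity of SGLD via odd extension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li, Liu and Wang that Stochastic
Gradient Langevin Dynamics (SGLD) is a Wasserstein contraction when the
averaged potential is strongly convex only outside a ball. Under the discrete
reflection coupling, the expected cost after one step is a one-dimensional
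Gaussian average of the odd extension of the cost function. A single
inequality for a second difference then gives the contraction, with no
stochastic calculus, moment bounds or tail estimates. We keep the original
distance, allow larger steps and obtain a slightly better rate, with constants
independent of the dimension. We also correct the temperature dependence of one
parameter, without which the original statement fails at low temperature.
Non-gradient drifts are covered by the same proof.
\end{abstract}

\section{Introduction}

Stochastic Gradient Langevin Dynamics (SGLD), due to Welling and Teh \cite{WT},
is a standard way to sample from a distribution $\pi\propto e^{-\beta U}$ on
$\bbR^d$ when $\nabla U$ is expensive to evaluate. One starts from the
Euler--Maruyama scheme for $dX=-\nabla U(X)\,dt+\sqrt{2\beta^{-1}}\,dW$ and
replaces the gradient by a random batch estimate $\nabla U^\xi$ with
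$\E_\xi\nabla U^\xi=\nabla U$. For step sizes $\eta_k>0$ and
$T_k:=\sum_{i<k}\eta_i$, this gives
\begin{equation}\label{eq:sgld}
\bar X_{T_{k+1}}=\bar X_{T_k}-\eta_k\nabla U^{\xi_k}(\bar X_{T_k})
+\sqrt{2\beta^{-1}}\,(W_{T_{k+1}}-W_{T_k}).
\end{equation}
The batches $\xi_k$ are i.i.d.\ copies of $\xi$. The batches, the Brownian
motion $W$ and $\bar X_0$ are independent.

Li, Liu and Wang \cite[Theorem 2.1]{LLW} showed that \eqref{eq:sgld} contracts
an explicit distance $W_f$, equivalent to $W_1$, if the batch gradients are
uniformly Lipschitz and $U$ is strongly convex outside a ball. No convexity is
asked of the individual $U^\xi$. They apply the continuous reflection coupling
of Lindvall and Rogers \cite{LR}, with a concave cost as in Eberle \cite{E}, to
a time interpolation of the chain. Within a step the drift is frozen while the
direction of reflection moves and becomes correlated with the batch. To control
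this they use stopping times, moment bounds, the Burkholder--Davis--Gundy
inequality and several conditional tail estimates.

For the Euler scheme without batches, one can instead couple the two Gaussian
transitions directly, by the discrete reflection coupling of \cite{BDJ,DM,EM}.
The work closest to ours is that of Eberle and Majka
\cite[Theorem 2.12]{EM}, who use this coupling with the same family of costs
$f$. Their analysis rests on a lower bound for a truncated second moment of the
change in distance \cite[Lemma 2.7]{EM}. The truncation depends on whether the
distance is below or above the size of the noise, and the constant in the bound
is about $0.007$. In the worst case this makes the parameter of $f$ about
$10^3$ times larger than the one treated here. Majka, Mijatovi\'c and Szpruch
\cite{MMS} extend that method to $W_2$ and regard the batch as a perturbation.
De Bortoli and Durmus \cite{DBD} obtain $W_1$ bounds for the Euler scheme from
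minorization and drift conditions. Chak and Monmarch\'e \cite{CM} prove
contraction for a larger family of stochastic gradient chains, assuming that
every batch is convex outside a ball.

We take from \cite{EM} the coupling and the separation of a step into drift and
noise. The simplification lies in the treatment of the noise. Let $F$ be the
odd extension of $f$. For two Gaussians with covariance $\sigma^2I_d$ and
centers at distance $\rho$, the expected cost is exactly
\[
\E F(\rho+2\sigma G),\qquad G\sim N(0,1).
\]
This is the classical method of images. For costs built from the Gaussian
distribution function, the computation appears in Durmus and Moulines
\cite{DM}. The formula contains neither the acceptance probability of the
coupling nor the event that the chains meet. We can therefore pair $G$ with
$-G$, and the gain from the noise becomes an average of the second difference
$2F(\rho)-F(\rho+v)-F(\rho-v)$. We bound this from below by one cubic
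polynomial in $v$, valid for all $v\ge0$ however $\rho$ compares with $\sigma$.
That bound replaces the truncated moments of \cite{EM} and the tail estimates
of \cite{LLW}. The batch affects only the value of $\rho$, and concavity
disposes of it.

Section \ref{sec:main} states the theorem and explains the one correction to
the statement in \cite{LLW}. Section \ref{sec:proof} contains the proof, and
Section \ref{sec:general} treats general drifts. Appendix \ref{app:missing}
proves a standard monotonicity lemma. Appendix \ref{app:compare}, which the
proof does not use, compares the two sets of hypotheses in detail. Numbered
references to \cite{LLW} and \cite{EM} are to the arXiv versions.

\section{Assumptions and main result}\label{sec:main}

\subsection{Local nonconvexity assumption}

We work under the assumption of \cite{LLW}.

\begin{assumption}\label{ass}
There are $R_0,\kappa_0,K>0$ with the following properties.
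\begin{itemize}
\item[(a)] $\nabla^2U(x)\succeq\kappa_0I_d$ whenever $|x|\ge R_0$.
\item[(b)] Every $\nabla U^\xi$ is $K$-Lipschitz, and
$\sup_\xi|\nabla U^\xi(0)|<\infty$.
\end{itemize}
\end{assumption}

Part (a) enters only through the next lemma. It is \cite[Lemma 2.1]{LLW}, and
its short proof is included in Appendix \ref{app:missing}.

\begin{lemma}\label{lem:mono}
Under Assumption \ref{ass}, there are $R,\kappa>0$ such that
\begin{equation}\label{eq:mono}
(x-y)\cdot(\nabla U(x)-\nabla U(y))\ge\kappa|x-y|^2
\qquad\text{whenever }|x-y|>R.
\end{equation}
\end{lemma}

From now on $(R,\kappa)$ is any pair satisfying \eqref{eq:mono}. Since
$\nabla U=\E_\xi\nabla U^\xi$ is $K$-Lipschitz, we have $\kappa\le K$.

\subsection{Geometric ergodicity of SGLD}

For $c_f>0$, the cost and the distance of \cite{LLW} are
\begin{equation}\label{eq:f}
f(r):=\int_0^re^{-c_f(u\wedge2R)}\,du,\qquad
W_f(\mu,\nu):=\inf_{X\sim\mu,\;Y\sim\nu}\E f(|X-Y|).
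\end{equation}
The function $f$ is increasing and concave on $[0,\infty)$, and
\begin{equation}\label{eq:equiv}
e^{-2c_fR}\,r\le rf'(r)\le f(r)\le r.
\end{equation}
We require $c_f$ and the largest step $h:=\sup_k\eta_k$ to satisfy
\begin{gather}
c_f\ge\tfrac12\beta KR,\label{eq:cf}\\
h\le\min\Big(\frac{\kappa}{2K^2},\ \frac{\beta R^2}{800},\
\frac1{100\,c_fKR}\Big).\label{eq:h}
\end{gather}

\begin{theorem}[Wasserstein contraction for SGLD]\label{thm:main}
Let Assumption \ref{ass}, \eqref{eq:cf} and \eqref{eq:h} hold. Let $\mu_{T_k}$
and $\nu_{T_k}$ be the laws of \eqref{eq:sgld} started from arbitrary
distributions $\mu_0$ and $\nu_0$. Then for all $k\ge0$,
\begin{equation}\label{eq:Wf}
W_f(\mu_{T_k},\nu_{T_k})\le e^{-cT_k}W_f(\mu_0,\nu_0),
\qquad c:=\tfrac12\kappa e^{-2c_fR},
\end{equation}
and
\begin{equation}\label{eq:W1}
W_1(\mu_{T_k},\nu_{T_k})\le c_0e^{-cT_k}W_1(\mu_0,\nu_0),
\qquad c_0:=e^{2c_fR}.
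\end{equation}
\end{theorem}

The distance $W_f$ and the prefactor $c_0$ are those of
\cite[Theorem 2.1]{LLW}, where the rate is at most
$\frac13\kappa e^{-2c_fR}$. The step size restrictions there imply
\eqref{eq:h}; in fact they force $h$ to be exponentially small in $c_fR$ (see
Appendix \ref{app:steps}). None of our constants involves $d$, as anticipated
in \cite[Remark 3.2]{LLW}.

\begin{remark}[The condition on $c_f$]\label{rem:cf}
In place of \eqref{eq:cf}, condition (2.9) of \cite{LLW} reads
$\frac12\sqrt{2\beta^{-1}}\,c_fR^{-1}\ge K$. The factor $\sqrt{2\beta^{-1}}$
comes from the coefficient of $f''$ in the It\^o formula \cite[(3.15)]{LLW}.
The distance process there has noise amplitude $2\sqrt{2\beta^{-1}}$, so this
coefficient should be $4\beta^{-1}$. With that value, their condition is exactly
\eqref{eq:cf}. For $\beta\le8$ the printed condition implies \eqref{eq:cf}, so
Theorem \ref{thm:main} contains the printed statement. For $\beta>8$ we prove
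the corrected statement, not the printed one. A correction is unavoidable:
Appendix \ref{app:counter} shows that the printed statement is false for large
$\beta$, and that $c_f$ must in general grow linearly in $\beta$.
\end{remark}

Ergodicity follows in the usual way. Let $\mathcal P_1$ be the set of
probability measures with a finite first moment.

\begin{corollary}[Wasserstein ergodicity of SGLD]\label{cor}
In Theorem \ref{thm:main}, suppose that $\eta_k\equiv\eta$. Then the chain has
a unique invariant probability measure $\tilde\pi$. It lies in $\mathcal P_1$,
and $W_1(\mu_{n\eta},\tilde\pi)\le c_0e^{-cn\eta}W_1(\mu_0,\tilde\pi)$.
\end{corollary}

\begin{proof}
By Assumption \ref{ass}(b), the transition kernel $P$ maps $\mathcal P_1$ to
itself. On this space $W_f$ is a metric, and it is complete because it is
comparable to $W_1$. Banach's fixed point theorem gives $\tilde\pi$, and
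\eqref{eq:W1} gives the bound. In particular $\delta_xP^n\to\tilde\pi$ weakly
for every $x$. By dominated convergence $\mu P^n\to\tilde\pi$ weakly for every
probability measure $\mu$, which proves uniqueness.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $G$ be a standard Gaussian variable on $\bbR$, and let $F$ be the odd
extension of $f$. Thus $F$ is increasing and $C^1$, with $F'(t)=f'(|t|)$. Put
\[
g_s(\rho):=\E F(\rho+sG),\qquad \rho,s\ge0.
\]

\subsection{Reflection coupling for one step of SGLD}

Let $p$ and $q$ be the densities of $N(u,\sigma^2I_d)$ and $N(w,\sigma^2I_d)$.
For $u\ne w$, write $z^*$ for the mirror image of $z$ under the reflection that
exchanges $u$ and $w$. Draw $X$ with density $p$ and set
\begin{equation}\label{eq:coupling}
Y:=X\ \text{ with probability }\ 1\wedge\frac{q(X)}{p(X)},
\qquad Y:=X^*\ \text{ otherwise}.
\end{equation}

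\begin{lemma}\label{lem:image}
The variable $Y$ has density $q$, and $\E f(|X-Y|)=g_{2\sigma}(|u-w|)$.
\end{lemma}

\begin{proof}
If $u=w$, then $Y=X$ and $g_{2\sigma}(0)=0$. Otherwise choose coordinates in
which $u=-w=(\rho/2,0,\dots,0)$ with $\rho=|u-w|$. Then $z\mapsto z^*$ changes
the sign of $z_1$, we have $q(z)=p(z^*)$, and $p>q$ exactly on $\{z_1>0\}$. The
mass $p\wedge q$ stays in place, and the remaining mass $(p-q)_+$ is reflected
onto $(q-p)_+$. So $Y$ has density $q$. Since $F$ is odd,
\[
\E f(|X-Y|)=\int_{\{z_1>0\}}f(2z_1)\big(p(z)-p(z^*)\big)\,dz
=\int_{\bbR^d}F(2z_1)\,p(z)\,dz=\E F(\rho+2\sigma G).\qedhere
\]
\end{proof}

To couple two SGLD steps of size $\eta$ from points $x$ and $y$, draw one batch
$\xi$ and apply \eqref{eq:coupling} with
\[
u=x-\eta\nabla U^\xi(x),\qquad w=y-\eta\nabla U^\xi(y),
\qquad\sigma^2=2\eta/\beta.
\]
This defines a Markov kernel from $(x,y)$ to $(X,Y)$. By Lemma \ref{lem:image},
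applied conditionally on $\xi$, each component performs one step of
\eqref{eq:sgld}, and
\begin{equation}\label{eq:exact}
\E f(|X-Y|)=\E_\xi\,g_{2\sigma}(\hat r),\qquad\hat r:=|u-w|.
\end{equation}

\subsection{Contraction estimate for SGLD}

We need one fact about $g_s$, which is proved in Section \ref{sec:lemma}.

\begin{lemma}\label{lem:gain}
For $\rho\ge0$, the function $s\mapsto g_s(\rho)$ is nonincreasing; in
particular $g_s(\rho)\le f(\rho)$. If moreover $\rho\le3R/2$ and
$0<5s\le\min(R/2,\,1/c_f)$, then
\begin{equation}\label{eq:gain}
g_s(\rho)\le f(\rho)-0.39\,s^2c_fe^{-c_f\rho}\,\frac{\rho\wedge R}{R}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider one coupled step of size $\eta\le h$ from $(x,y)$, and let $r:=|x-y|$.
We claim that
\begin{equation}\label{eq:onestep}
\E f(|X-Y|)\le f(r)-\tfrac12\eta\kappa\,rf'(r).
\end{equation}

\emph{Case $r>R$: the drift contracts on average.} Expand the square and use
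$\E_\xi\nabla U^\xi=\nabla U$, \eqref{eq:mono} and $\eta K^2\le\kappa$:
\begin{equation}\label{eq:far}
(\E_\xi\hat r)^2\le\E_\xi\hat r^2\le(1-2\eta\kappa+\eta^2K^2)\,r^2
\le(1-\tfrac12\eta\kappa)^2r^2.
\end{equation}
By Lemma \ref{lem:gain} and concavity,
$g_{2\sigma}(\hat r)\le f(\hat r)\le f(r)+f'(r)(\hat r-r)$. Averaging over
$\xi$ and using \eqref{eq:exact} gives \eqref{eq:onestep}.

\emph{Case $r\le R$: the noise outweighs the drift of every batch.} We have
$\hat r\le\rho:=(1+\eta K)r\le3R/2$. Define $s>0$ by $s^2:=4\eta KR/c_f$.
Condition \eqref{eq:cf} says that $s\le2\sigma$, and \eqref{eq:h} gives
\[
5s\le10\sigma\le R/2,\qquad(5sc_f)^2=100\,\eta c_fKR\le1,
\qquad c_f(\rho-r)\le0.01.
\]
Since $F$ is increasing, Lemma \ref{lem:gain} yields
\[
g_{2\sigma}(\hat r)\le g_{2\sigma}(\rho)\le g_s(\rho)
\le f(\rho)-1.56\,\eta Kr\,e^{-c_f\rho}.
\]
Here $f(\rho)\le f(r)+\eta Krf'(r)$ and $e^{-c_f\rho}\ge0.99f'(r)$. As
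$1.56\cdot0.99>\frac32$ and $K\ge\kappa$, we obtain \eqref{eq:onestep} again.

By \eqref{eq:equiv}, the right side of \eqref{eq:onestep} is at most
$(1-c\eta)f(r)\le e^{-c\eta}f(r)$. Start from any coupling of $\mu_0$ and
$\nu_0$, run the coupled steps with sizes $\eta_0,\dots,\eta_{k-1}$, and take
the infimum over the initial coupling. This proves \eqref{eq:Wf}, and
\eqref{eq:W1} follows from \eqref{eq:equiv}.
\end{proof}

\subsection{The lemma used in the proof of Theorem \ref{thm:main}}
\label{sec:lemma}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
For $v\ge0$ let $D(v):=2F(\rho)-F(\rho+v)-F(\rho-v)$. Since $G$ is symmetric
and $f'$ is nonincreasing,
\begin{equation}\label{eq:D}
f(\rho)-g_s(\rho)=\tfrac12\E D(s|G|),\qquad
D'(v)=f'(|\rho-v|)-f'(\rho+v)\ge0.
\end{equation}
This proves the first assertion.

For the second, put $M:=c_fe^{-c_f\rho}(\rho\wedge R)/R$. If $v\le5s$, then
$\rho+v\le2R$, $\rho\wedge v\ge v(\rho\wedge R)/R$ and
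$e^{-c_fv}\ge1-v/(5s)$. Hence
\[
D'(v)=e^{-c_f(\rho+v)}\big(e^{2c_f(\rho\wedge v)}-1\big)
\ge2Mv\Big(1-\frac v{5s}\Big).
\]
For $v>5s$ the last expression is negative, so it is a lower bound for $D'(v)$
on all of $[0,\infty)$. Integrating from $D(0)=0$ gives
$D(v)\ge M\big(v^2-\frac{2v^3}{15s}\big)$. Since $\E|G|^3=\sqrt{8/\pi}<1.6$,
\[
\tfrac12\E D(s|G|)\ge\tfrac12Ms^2\big(1-\tfrac2{15}\E|G|^3\big)
\ge0.39\,Ms^2.\qedhere
\]
\end{proof}

The proof of Theorem \ref{thm:main} is now complete.

\begin{remark}[A variant for $W_1$ alone]
If the cost may be chosen freely, Lemma \ref{lem:gain} can be replaced by the
Gaussian identity used in \cite{DM}, and only $h\le\kappa/(2K^2)$ is needed.
Let $\psi(t):=\int_0^te^{-\beta Ku^2/2}du$. This is an affine function of a
Gaussian distribution function, so
$\E\psi(\rho+2\sigma G)=\psi(\rho/\sqrt{1+8\eta K})$. The proof of Lemma
\ref{lem:image} works for any odd Lipschitz $F$, and
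$1+\eta K\le(1-\frac12\eta K)\sqrt{1+8\eta K}$ for $\eta K\le\frac12$. Hence
\[
\E\psi(|X-Y|)\le\psi(r)-\tfrac12\eta Kr\psi'(r),\qquad\E|X-Y|=\E_\xi\hat r.
\]
Take $\tilde f(r):=\psi(r)+\delta r$ with $\delta:=\frac13\psi'(R)$. Using
$\hat r\le(1+\eta K)r$ for $r\le R$ and \eqref{eq:far} for $r>R$, we get
$\E\tilde f(|X-Y|)\le\tilde f(r)-\frac12\delta\eta\kappa r$. Since
$\delta r\le\tilde f(r)\le\frac43r$, the bound \eqref{eq:W1} holds with
$c_0=4e^{\beta KR^2/2}$ and $c=\frac18\kappa e^{-\beta KR^2/2}$.
\end{remark}

\section{General drift case}\label{sec:general}

As in \cite[Section 4]{LLW}, the drift need not be a gradient. Let $b^\xi$ be
an integrable random vector field with mean $b$, and consider
\begin{equation}\label{eq:general}
\bar X_{T_{k+1}}=\bar X_{T_k}+\eta_kb^{\xi_k}(\bar X_{T_k})
+\sqrt{2\beta^{-1}}\,(W_{T_{k+1}}-W_{T_k}).
\end{equation}

\begin{assumption}\label{ass:general}
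There are $R,\kappa,K>0$ such that every $b^\xi$ is $K$-Lipschitz and
$(x-y)\cdot(b(x)-b(y))\le-\kappa|x-y|^2$ whenever $|x-y|>R$.
\end{assumption}

\begin{theorem}[Wasserstein contraction with general drift]
Under Assumption \ref{ass:general}, \eqref{eq:cf} and \eqref{eq:h}, the
conclusions of Theorem \ref{thm:main} hold for \eqref{eq:general}. For constant
steps, so do those of Corollary \ref{cor}.
\end{theorem}

\begin{proof}
Section \ref{sec:proof} uses only unbiasedness, the Lipschitz bound and
\eqref{eq:mono}, so it applies with $b^\xi$ in place of $-\nabla U^\xi$. The
kernel preserves $\mathcal P_1$ because
$\E_\xi|b^\xi(x)|\le\E_\xi|b^\xi(0)|+K|x|$.
\end{proof}

\section{Conclusion}

The contraction of SGLD follows from one Gaussian identity, one inequality for
a second difference, and the expansion of a square. Reflecting after the drift
has been applied removes the interaction between the batch and the noise.
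Passing to the odd extension of the cost removes the need to treat nearby pairs
separately. The resulting constants are explicit and independent of the
dimension.

\appendix

\section{Missing proof}\label{app:missing}

\begin{proof}[Proof of Lemma \ref{lem:mono}]
Let $r=|x-y|>0$ and $e=(x-y)/r$. The function $t\mapsto e\cdot\nabla U(y+te)$
is $K$-Lipschitz on $[0,r]$. Its derivative is at least $\kappa_0$ outside an
interval of length at most $2R_0$. Therefore
\[
e\cdot(\nabla U(x)-\nabla U(y))\ge\kappa_0r-2R_0(K+\kappa_0),
\]
and \eqref{eq:mono} holds with $\kappa=\kappa_0/2$ and any
$R\ge4R_0(K+\kappa_0)/\kappa_0$.
\end{proof}

\section{Details for the comparison with the original statement}
\label{app:compare}

\subsection{The original step size restrictions are stronger}\label{app:steps}

The restrictions in \cite{LLW} involve two constants $\bar c$ and $c'$, defined
in the proof of Lemma 3.2 and in Proposition 3.1 of that paper. By those
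definitions,
\[
\bar c\le\frac1{2e},\qquad
c'\ge\bar c^{-1/2}\frac{2K}{R/2-1}\ge\bar c^{-1/2}\frac{4K}{R}.
\]
Two of the inequalities in \cite[(2.10)]{LLW} are
$KRh\le\bar c^{-1/2}|h\log h|^{1/2}$ and
$|h\log h|^{1/2}\le\kappa e^{-2c_fR}/(6c')$. Together they give
\[
h\le\frac{\kappa\,e^{-2c_fR}}{24K^2}
\le\min\Big(\frac{\kappa}{24K^2},\ \frac1{48e\,c_fKR}\Big),
\]
where we used $\kappa\le K$ and $e^{-2t}\le1/(2et)$. Moreover,
\cite[(2.11)]{LLW} gives $h\le\bar c\beta R^2/(128\log5)\le\beta R^2/1100$.
Hence \eqref{eq:h} holds.

\subsection{The correction is necessary}\label{app:counter}

Take $d=1$ and $U^\xi(x)=U(x)=\frac12x^2-2\log\cosh x$. Then $|U''|\le1$, and
$U''\ge\frac12$ for $|x|\ge2$. So Assumption \ref{ass} holds with $K=1$, and
Appendix \ref{app:missing} gives $R=24$ and $\kappa=\frac14$, the same values
as in \cite{LLW}. Let $\mu_0=\delta_1$ and $\nu_0=\delta_{-1}$, so that
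$W_f(\mu_0,\nu_0)=f(2)$. Since $U'(1)=1-2\tanh1<-\frac12$, the laws after one
step of size $\eta$ are $N(\pm m,\sigma^2)$ with $2m\ge2+\eta$ and
$\sigma^2=2\eta/\beta$.

The function $\phi(t):=\frac12F(2t)$ satisfies $\phi(x)-\phi(y)\le f(|x-y|)$.
For $x<y$ this is trivial. For $x\ge y$ it is the inequality $D(v)\ge0$, which
follows from \eqref{eq:D}, with $\rho=x-y$ and $v=|x+y|$. Integrating it
against an arbitrary coupling gives
\[
W_f(\mu_\eta,\nu_\eta)\ge\E F(2m+2\sigma G)\ge\E F(2+\eta+2\sigma G)
=f(2)+\eta f'(2)\Big(1-\frac{4c_f}\beta\Big)+o(\eta).
\]
The last step is Taylor's formula, since $F$ is Lipschitz, smooth near $2$, and
$f''(2)=-c_ff'(2)$. Thus whenever $c_f<\beta/4$, the distance $W_f$ strictly
increases for all small $\eta$.

The choice $c_f=\sqrt{2\beta}\,R$ satisfies \cite[(2.9)]{LLW}, and all small
$\eta$ satisfy \cite[(2.10)--(2.11)]{LLW}. For $\beta>32R^2$ this choice has
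$c_f<\beta/4$, so the $W_f$ contraction as printed fails.

\end{document}
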